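\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\allowdisplaybreaks

\title{A Short Proof of the Xiong--Higgins Theorem on Probability-Proportional-to-Size Sampling in Cluster-Randomized Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cluster-randomized experiment often involves three random steps: selecting clusters, dividing them into treatment arms, and selecting the units to be measured. Xiong and Higgins showed that, when clusters are selected with probability proportional to size, the Horvitz-Thompson estimator of the population average treatment effect is location-invariant and unbiased, and they found its exact variance. We give a self-contained proof of their theorem in about a page. A product of two averages is the expected product of two random picks, and under a symmetric design one only needs the chance that the picks coincide. Using this once for units and once for clusters yields every term of the variance. The proof allows random arm sizes and arbitrary joint inclusion probabilities. It also determines exactly how the arm sizes may depend on the sample, and it extends to stratified designs.

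\medskip\noindent
\textbf{\textit{Keywords---}} cluster-randomized experiment, Horvitz-Thompson estimator, unequal-probability sampling, permutation symmetry
\end{abstract}

\section{Introduction}

Many interventions can only be delivered to whole villages, schools, or clinics, although their effects are measured on individuals. When these clusters differ in size and are drawn by simple random sampling (SRS), the usual estimators of the \textit{population average treatment effect} (PATE) each have a defect. The estimator of \citet{ht} can change when a constant is added to all responses, and the difference in means can be biased \citep{ma}.

\citet{xh} remove both defects by drawing clusters with \textit{probability proportional to size} (PPS), a design that goes back to \citet{hh}. Their main result, Theorem~2 of their paper, says that the Horvitz-Thompson estimator for this design (HT-PPS) is location-invariant and unbiased, and gives its variance. Theirs is the only proof of the full statement that we know of. It tabulates twelve moment identities for sampling and treatment indicators. It then makes separate calculations for the mean, the between-cluster variance, the within-cluster variance, and the covariance of the two arms.

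We replace these calculations with one elementary lemma, used twice. Two random picks from the same arm coincide with probability one over the size of the arm, and picks from opposite arms never coincide. Two picks from a within-cluster sample coincide with probability one over the size of that sample. By symmetry, these numbers and the cluster inclusion probabilities determine the variance. The symmetry principle is classical and the theorem is due to Xiong and Higgins; the contribution here is the short route from one to the other. It needs no table of indicator moments and no law of total variance, and it quotes no variance formula from the literature.

Section~\ref{sec:notation} describes the design and reviews earlier methods. Section~\ref{sec:main} states the lemma and the theorem. Section~\ref{sec:strata} treats stratification, and Section~\ref{sec:examples} works out two examples. The entire proof of the theorem is in Appendix~\ref{app:main}; the supplementary results are proved in Appendix~\ref{app:supp}.

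\section{Notation, assumptions, and background}\label{sec:notation}

The setting is that of \citet{xh}. There are $\ell$ clusters, cluster $c$ has $n_c\geq1$ units, and $n=\sum_c n_c$. A sum over $c\neq c'$ runs over ordered pairs of distinct clusters, and $\#G$ is the size of a set $G$.

\subsection{Sampling clusters}

The sample $S$ is a random set of exactly $s\geq2$ clusters, and $S_c$ indicates the event $c\in S$. Sampling is PPS without replacement (PPSWOR), meaning that
\begin{equation}\label{eq:pps}
 \E(S_c)=\frac{s\,n_c}{n}\qquad\text{for all }c.
\end{equation}
No further condition is placed on the joint probabilities $\pi_{cc'}=\E(S_cS_{c'})$, and some may be zero.

\subsection{Treatment assignment}

The sample is split into a treated arm $T_1$ and a control arm $T_0$. Both are nonempty, as they must be for the estimator to be defined. Assignment is \textit{symmetric} \citep{msy}: given $S$ and $\#T_1$, the arm $T_1$ is uniform over the subsets of $S$ of that size.

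The arm sizes may be random. Xiong and Higgins take them to carry no information about the inclusion of clusters: their Appendix~C.1 uses $\E(S_c\mid\#T_t)=sn_c/n$ and $\E(S_cS_{c'}\mid\#T_t)=\pi_{cc'}$, although their theorem does not list these identities as hypotheses. We need only the following consequence, and only for the variance:
\begin{equation}\label{eq:uncorr}
 \cov\left(\frac1{\#T_t},\,S_cS_{c'}\right)=0
 \qquad\text{for } t\in\{0,1\} \text{ and all } c,c', \text{ including } c=c'.
\end{equation}
This holds whenever $\#T_1$ is fixed or independent of $S$. It costs no generality, because Proposition~\ref{prop:general} shows that their variance formula fails for some outcomes whenever \eqref{eq:uncorr} fails.

\subsection{Within-cluster sampling}

In cluster $c$, the units to be measured form an SRS $U_c$ of fixed size $s_c$, where $1\leq s_c\leq n_c$. It is convenient to draw $U_c$ in every cluster and ignore it when $c\notin S$, which leaves the distribution of the data unchanged. The sets $U_1,\ldots,U_\ell$ are independent of one another and of $(S,T_1)$.

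\subsection{Model of response and parameter of interest}

Unit $k$ of cluster $c$ has a fixed potential outcome $y_{kct}$, which is its response when its cluster receives treatment $t\in\{0,1\}$ \citep{neyman}. Write $\mathbf y$ for the array of these outcomes and put
\begin{align*}
 \mu_{ct}&=\frac1{n_c}\sum_k y_{kct}, &
 \sigma^2_{ct}&=\frac1{n_c-1}\sum_k(y_{kct}-\mu_{ct})^2,\\
 \mu_t&=\sum_c\frac{n_c}{n}\mu_{ct}, &
 \sigma^2_{t,bet}&=\sum_c\frac{n_c}{n}(\mu_{ct}-\mu_t)^2,
\end{align*}
with $\sigma^2_{ct}=0$ if $n_c=1$. The PATE is $\delta=\mu_1-\mu_0$.

\subsection{Methods for deriving design-based variances}\label{sec:methods}

Three methods are in common use. The first expands the estimator in inclusion indicators \citep{cornfield}, and this is the method of \citet{xh}. It applies to essentially any design; see \citet[Theorem~1]{mdr} and \citet[Theorem~3.2]{middleton}. The general result, however, is a quadratic form whose coefficients must still be evaluated and collected for the design at hand.

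The second conditions on the sample and applies the law of total variance, as \citet{bd} do for an experiment on an SRS. In the present setting this would call on Neyman's variance formula, the Horvitz-Thompson variance formula, and the variance of an SRS mean. Each has its own proof, and the results would then have to be recombined. For related designs, see \citet{vdb} on experiments embedded in surveys, and \citet[Proposition~1]{fr} for the exact variance when clusters have equal inclusion probabilities and arm sizes are fixed.

The third argues by symmetry, and it is the closest to ours. It is a classical way to find the moments of an SRS mean (\citealp{tukey}; \citealp[Chapter~2]{cochran}). \citet[Section~3.1]{duan} gives a brief version using exchangeable draws, and \citet{nt} treat unequal-probability samples through the distributions of one and two draws. \citet{dlm} obtain Neyman's formula by combining symmetry with an auxiliary superpopulation. Lemma~\ref{lem:picks} below belongs to this tradition, and we do not claim it as new. It is a probabilistic form of the formula for averaging a matrix over permutations, found for example in \citet[Lemma~D.1]{freidling}. Separating independent picks according to whether they coincide is also a familiar device in finite exchangeability \citep{df}. The advantage of this form is that a single statement covers the subsampling, the variance of each arm, and the covariance between arms.

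\section{Moments of the estimator under PPS sampling}\label{sec:main}

\subsection{Horvitz-Thompson estimator as an average of averages}

The HT-PPS estimator $\hat\delta$ is defined by
\begin{equation}\label{eq:est}
 \hat\mu_{ct}=\frac1{s_c}\sum_{k\in U_c}y_{kct},\qquad
 \hat\mu_t=\frac1{\#T_t}\sum_{c\in T_t}\hat\mu_{ct},\qquad
 \hat\delta=\hat\mu_1-\hat\mu_0.
\end{equation}
Each of the two levels is an average over a symmetric random subset: $U_c$ within cluster $c$, and $T_t$ within $S$. The next lemma handles both. Write $\bar x_G$ for the average of $x_i$ over $i\in G$.

\begin{lemma}\label{lem:picks}
Let $G,H$ be nonempty random subsets of a fixed set $\Omega$ of size $N\geq2$. Suppose that the distribution of $(G,H)$ is unchanged by every permutation of $\Omega$, and that $\theta=\#(G\cap H)/(\#G\,\#H)$ is constant. Then, for any real numbers $x_i,z_i$ indexed by $\Omega$,
\begin{equation}\label{eq:picks}
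 \E(\bar x_G)=\frac1N\sum_i x_i,\qquad
 \E(\bar x_G\bar z_H)=\frac{\theta}{N}\sum_i x_iz_i+\frac{1-\theta}{N(N-1)}\sum_{i\neq j}x_iz_j.
\end{equation}
\end{lemma}

To state the theorem, abbreviate
\[
 \alpha_t=\E\left(\frac1{\#T_t}\right),\qquad
 v_{ct}=\left(1-\frac{s_c}{n_c}\right)\frac{\sigma^2_{ct}}{s_c},\qquad
 Q_{tt'}=\sum_{c\neq c'}\frac{\pi_{cc'}}{s(s-1)}\mu_{ct}\mu_{c't'}.
\]

\begin{theorem}[Xiong and Higgins]\label{thm:main}
Under PPSWOR sampling and symmetric assignment, $\hat\delta(a+\mathbf y)=\hat\delta(\mathbf y)$ for every constant $a$, and $\E(\hat\delta)=\delta$. With arm sizes as in \eqref{eq:uncorr},
\begin{align}
 \var(\hat\delta)={}&\sum_{t=0}^1\left[\alpha_t\sigma^2_{t,bet}
   +(1-\alpha_t)\left(Q_{tt}-\mu_t^2\right)
   +\alpha_t\sum_c\frac{n_c}{n}v_{ct}\right]\nonumber\\
 &-2\sum_{c\neq c'}\left[\frac{\pi_{cc'}}{s(s-1)}-\frac{n_cn_{c'}}{n^2}\right]\mu_{c1}\mu_{c'0}
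   +2\sum_c\frac{n_c^2}{n^2}\mu_{c1}\mu_{c0}.\label{eq:var}
\end{align}
\end{theorem}

With the abbreviations written out, \eqref{eq:var} is eq.~(23) of \citet{xh}. Appendix~\ref{app:main} proves both the lemma and the theorem.

The proof explains each term. Two picks from arm $t$ land on the same cluster with probability $\alpha_t$, and they then contribute the between-cluster and within-cluster variances. Otherwise they land on distinct clusters and contribute the covariance $Q_{tt}-\mu_t^2$. Picks from opposite arms are always distinct, which is why the second line of \eqref{eq:var} involves neither the arm sizes nor the within-cluster variances.

\subsection{Arm sizes that depend on the sample}

A researcher might decide how many clusters to treat after seeing which ones were drawn, for instance because large clusters cost more to treat. The same proof gives the variance in this case. Define
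\[
 W_t=\frac1s\sum_c S_c\left(\mu_{ct}^2+v_{ct}\right)-\frac1{s(s-1)}\sum_{c\neq c'}S_cS_{c'}\mu_{ct}\mu_{c't}.
\]

\begin{proposition}\label{prop:general}
Under PPSWOR sampling and symmetric assignment, without assuming \eqref{eq:uncorr}, $\var(\hat\delta)$ equals the right side of \eqref{eq:var} plus
\[
 \sum_{t=0}^1\cov\left(\frac1{\#T_t},\,W_t\right).
\]
Moreover, \eqref{eq:var} holds for every $\mathbf y$ if and only if \eqref{eq:uncorr} holds.
\end{proposition}

\section{Extending to stratified designs}\label{sec:strata}

The within-cluster design enters the proof only through the mean and variance of $\hat\mu_{ct}$ and through independence. The two stratified designs in Section~4 of \citet{xh} therefore need no new calculation.

\begin{corollary}\label{cor:strata}
\textup{(a)} Divide each cluster $c$ into strata $h$ of $n_{ch}$ units, and draw independent simple random samples of fixed sizes $s_{ch}\geq1$ from them. Let $\hat\mu_{ct}$ be the average of the stratum sample means with weights $n_{ch}/n_c$. Then Theorem~\ref{thm:main} holds with
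\[
 v_{ct}=\sum_h\frac{n_{ch}^2}{n_c^2}\left(1-\frac{s_{ch}}{n_{ch}}\right)\frac{\sigma^2_{cht}}{s_{ch}},
\]
where $\sigma^2_{cht}$ is defined like $\sigma^2_{ct}$ but within stratum $h$.

\textup{(b)} Divide the clusters into strata $u$ containing fractions $w_u$ of the $n$ units. Run the design independently in each stratum, obtaining estimators $\hat\delta_u$. Then $\sum_u w_u\hat\delta_u$ is location-invariant, is unbiased for $\delta$, and has variance $\sum_u w_u^2\var(\hat\delta_u)$.
\end{corollary}

\section{Examples}\label{sec:examples}

First, let every cluster be a single unit, sample all of them, and fix the arm sizes. Put $V_{tt'}=\sum_c(\mu_{ct}-\mu_t)(\mu_{ct'}-\mu_{t'})/(n-1)$. Then $v_{ct}=0$, $\sigma^2_{t,bet}=(1-1/n)V_{tt}$, and $Q_{tt'}-\mu_t\mu_{t'}=-V_{tt'}/n$. Equation~\eqref{eq:var} becomes
\[
 \var(\hat\delta)=\frac{V_{11}}{\#T_1}+\frac{V_{00}}{\#T_0}-\frac{V_{11}+V_{00}-2V_{10}}{n}.
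\]
This is the formula of \citet{neyman}, which the proof thus recovers without having assumed it.

Second, take four single-unit clusters and draw an SRS of three, which is a PPSWOR sample. Treat one cluster at random if cluster~1 is sampled, and two otherwise. This assignment is symmetric but violates \eqref{eq:uncorr}. Let the treated outcome in cluster~1 be $1$ and all other potential outcomes be $0$. Then $\hat\delta$ indicates that cluster~1 is treated, an event of probability $1/4$, so its variance is $3/16$. Since $\alpha_1=7/8$, the right side of \eqref{eq:var} is only
\[
 \frac78\cdot\frac3{16}-\frac18\cdot\frac1{16}=\frac5{32}.
\]
Proposition~\ref{prop:general} supplies the difference, $\cov\bigl((1+S_1)/2,\,S_1/3\bigr)=1/32$.

\section{Conclusion}

The HT-PPS estimator is built from averages over symmetric random subsets, so its second moments depend on assignment and subsampling only through the chance that two picks coincide. This gives the theorem of Xiong and Higgins from two uses of one identity. The same calculation covers their stratified estimators and identifies the exact condition on random arm sizes under which their variance formula is valid.

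\begin{thebibliography}{99}

\bibitem[Branson and Dasgupta(2018)]{bd}
Z.~Branson and T.~Dasgupta. Sampling-based randomized designs for causal inference under the potential outcomes framework. arXiv:1808.01691, 2018.

\bibitem[Cochran(1977)]{cochran}
W.~G. Cochran. \textit{Sampling Techniques}. Wiley, 3rd edition, 1977.

\bibitem[Cornfield(1944)]{cornfield}
J.~Cornfield. On samples from finite populations. \textit{Journal of the American Statistical Association}, 39:236--239, 1944.

\bibitem[Diaconis and Freedman(1980)]{df}
P.~Diaconis and D.~Freedman. Finite exchangeable sequences. \textit{Annals of Probability}, 8:745--764, 1980.

\bibitem[Ding et~al.(2017)]{dlm}
P.~Ding, X.~Li, and L.~W. Miratrix. Bridging finite and super population causal inference. \textit{Journal of Causal Inference}, 5(2), 2017. arXiv:1702.08615.

\bibitem[Duan(2021)]{duan}
X.~G. Duan. Better understanding of the multivariate hypergeometric distribution with implications in design-based survey sampling. arXiv:2101.00548, 2021.

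\bibitem[Fang and Ridder(2025)]{fr}
Y.~Fang and G.~Ridder. The exact variance of the average treatment effect estimator in cluster randomized controlled trials. arXiv:2511.05801, 2025.

\bibitem[Freidling(2026)]{freidling}
T.~Freidling. Randomization inference with concentration inequalities. arXiv:2609.18586, 2026.

\bibitem[Hansen and Hurwitz(1943)]{hh}
M.~H. Hansen and W.~N. Hurwitz. On the theory of sampling from finite populations. \textit{Annals of Mathematical Statistics}, 14:333--362, 1943.

\bibitem[Horvitz and Thompson(1952)]{ht}
D.~G. Horvitz and D.~J. Thompson. A generalization of sampling without replacement from a finite universe. \textit{Journal of the American Statistical Association}, 47:663--685, 1952.

\bibitem[Middleton(2021)]{middleton}
J.~A. Middleton. Unifying design-based inference: On bounding and estimating the variance of any linear estimator in any experimental design. arXiv:2109.09220, 2021.

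\bibitem[Middleton and Aronow(2015)]{ma}
J.~A. Middleton and P.~M. Aronow. Unbiased estimation of the average treatment effect in cluster-randomized experiments. \textit{Statistics, Politics and Policy}, 6:39--75, 2015.

\bibitem[Miratrix et~al.(2013)]{msy}
L.~W. Miratrix, J.~S. Sekhon, and B.~Yu. Adjusting treatment effect estimates by post-stratification in randomized experiments. \textit{Journal of the Royal Statistical Society, Series B}, 75:369--396, 2013.

\bibitem[Mukerjee et~al.(2016)]{mdr}
R.~Mukerjee, T.~Dasgupta, and D.~B. Rubin. Causal inference in rebuilding and extending the recondite bridge between finite population sampling and experimental design. arXiv:1606.05279, 2016.

\bibitem[Naiman and Torcaso(2016)]{nt}
D.~Q. Naiman and F.~Torcaso. To replace or not to replace in finite population sampling. arXiv:1606.01782, 2016.

\bibitem[Neyman(1923)]{neyman}
J.~Neyman. On the application of probability theory to agricultural experiments. Essay on principles. Section~9. 1923. Translated in \textit{Statistical Science}, 5:465--472, 1990.

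\bibitem[Tukey(1950)]{tukey}
J.~W. Tukey. Some sampling simplified. \textit{Journal of the American Statistical Association}, 45:501--519, 1950.

\bibitem[van den Brakel and Renssen(1998)]{vdb}
J.~van den Brakel and R.~H. Renssen. Design and analysis of experiments embedded in sample surveys. \textit{Journal of Official Statistics}, 14:277--295, 1998.

\bibitem[Xiong and Higgins(2020)]{xh}
Y.~Xiong and M.~J. Higgins. The benefits of probability-proportional-to-size sampling in cluster-randomized experiments. arXiv:2002.08009, 2020.

\end{thebibliography}

\newpage
\appendix

\section{Properties of the HT-PPS estimator}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:picks}}

Given $(G,H)$, pick $A\in G$ and $B\in H$ uniformly and independently. Then
\[
 \E(\bar x_G)=\E(x_A),\qquad \E(\bar x_G\bar z_H)=\E(x_Az_B),\qquad P(A=B)=\theta.
\]
The distribution of $(A,B)$, like that of $(G,H)$, is unchanged by permutations of $\Omega$. Hence $A$ is uniform on $\Omega$, the $N$ pairs $(i,i)$ share probability $\theta$ equally, and the $N(N-1)$ pairs $(i,j)$ with $i\neq j$ share probability $1-\theta$ equally. This gives \eqref{eq:picks}. \qed

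\subsection{Proof of Theorem~\ref{thm:main}}

\textit{Location invariance.} Adding $a$ to all outcomes adds $a$ to each average in \eqref{eq:est}, so it leaves $\hat\delta$ unchanged.

\medskip\noindent
\textit{Units.} Apply the lemma within cluster $c$, with $G=H=U_c$, $\theta=1/s_c$, and $x_k=z_k=y_{kct}-\mu_{ct}$. Since $\sum_k x_k=0$, we have $\sum_{k\neq k'}x_kx_{k'}=-\sum_kx_k^2=-(n_c-1)\sigma^2_{ct}$. Therefore
\begin{equation}\label{eq:units}
 \E(\hat\mu_{ct})=\mu_{ct},\qquad
 \var(\hat\mu_{ct})=\frac{\theta(n_c-1)-(1-\theta)}{n_c}\,\sigma^2_{ct}=v_{ct}.
\end{equation}
If $n_c=1$, then $\hat\mu_{ct}=\mu_{ct}$ and \eqref{eq:units} is immediate.

\medskip\noindent
\textit{Clusters.} Condition on $S$, $\#T_1$, and all the $U_c$. Since assignment is symmetric, the lemma applies with $\Omega=S$, $G=T_t$, $H=T_{t'}$, $x_c=\hat\mu_{ct}$, and $z_c=\hat\mu_{ct'}$. Now $\theta=1/\#T_t$ if $t=t'$, and $\theta=0$ otherwise. Take expectations in \eqref{eq:picks} to remove the conditioning. Because the $U_c$ are independent of one another and of $(S,T_1)$, we obtain
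\begin{align}
 \E(\hat\mu_t)&=\sum_c\frac{\E(S_c)}{s}\,\mu_{ct}=\mu_t,\label{eq:first}\\
 \E(\hat\mu_t\hat\mu_{t'})&=\sum_c\frac{\E(\theta S_c)}{s}\,\E(\hat\mu_{ct}\hat\mu_{ct'})
   +\sum_{c\neq c'}\frac{\E[(1-\theta)S_cS_{c'}]}{s(s-1)}\,\mu_{ct}\mu_{c't'}.\label{eq:second}
\end{align}
Equation~\eqref{eq:first} proves that $\E(\hat\delta)=\delta$.

By \eqref{eq:uncorr}, the expectations involving $\theta$ in \eqref{eq:second} factor. With \eqref{eq:pps} and \eqref{eq:units}, this gives
\begin{equation}\label{eq:moments}
 \E(\hat\mu_t^2)=\alpha_t\sum_c\frac{n_c}{n}\left(\mu_{ct}^2+v_{ct}\right)+(1-\alpha_t)Q_{tt},
 \qquad \E(\hat\mu_1\hat\mu_0)=Q_{10}.
\end{equation}
Substitute these into
\begin{equation}\label{eq:assemble}
 \var(\hat\delta)=\sum_{t=0}^1\left[\E(\hat\mu_t^2)-\mu_t^2\right]-2\left[\E(\hat\mu_1\hat\mu_0)-\mu_1\mu_0\right].
\end{equation}
The sum over $t$ is the first line of \eqref{eq:var}, because $\sum_c(n_c/n)\mu_{ct}^2=\sigma^2_{t,bet}+\mu_t^2$. The remaining term is the second line, because $\mu_1\mu_0=\sum_{c,c'}(n_cn_{c'}/n^2)\mu_{c1}\mu_{c'0}$. \qed

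\section{Supplementary proofs}\label{app:supp}

Nothing in this appendix is needed for Theorem~\ref{thm:main}.

\subsection{Proof of Proposition~\ref{prop:general}}

Equations \eqref{eq:units}--\eqref{eq:second} and \eqref{eq:assemble} do not use \eqref{eq:uncorr}. They give $\E(\hat\mu_1\hat\mu_0)=Q_{10}$, as before, and
\[
 \E(\hat\mu_t^2)=Q_{tt}+\E\left(\frac{W_t}{\#T_t}\right).
\]
The expression for $\E(\hat\mu_t^2)$ in \eqref{eq:moments} is $Q_{tt}+\alpha_t\E(W_t)$. The difference is $\cov(1/\#T_t,W_t)$, so the first claim follows from \eqref{eq:assemble}.

Sufficiency of \eqref{eq:uncorr} is Theorem~\ref{thm:main}. Conversely, suppose that \eqref{eq:var} holds for every $\mathbf y$. Fix $t$ and set all outcomes under the other treatment to zero, so that $W_{1-t}=0$ and hence $\cov(1/\#T_t,W_t)=0$. If the outcomes under $t$ are $1$ in cluster $c$ and $0$ elsewhere, then $W_t=S_c/s$, which gives \eqref{eq:uncorr} for $c=c'$. If they are $1$ in two distinct clusters $c,c'$ and $0$ elsewhere, then
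\[
 W_t=\frac{S_c+S_{c'}}{s}-\frac{2S_cS_{c'}}{s(s-1)},
\]
which together with the previous case gives \eqref{eq:uncorr} for $c\neq c'$. \qed

\subsection{Proof of Corollary~\ref{cor:strata}}

For (a), apply \eqref{eq:units} within each stratum. By independence, $\hat\mu_{ct}$ has mean $\mu_{ct}$ and the stated variance $v_{ct}$. Its weights sum to one, so location invariance is preserved, and the cluster step of Appendix~\ref{app:main} is unchanged.

For (b), Theorem~\ref{thm:main} shows that each $\hat\delta_u$ is location-invariant and unbiased for the average effect $\delta_u$ in stratum $u$. The claims follow because $\delta=\sum_uw_u\delta_u$ and the $\hat\delta_u$ are independent. \qed

\end{document}
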